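\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\vc}{vc}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}

\title{\bf Deterministic Equivalence Checking for Mixtures\\
of Bayes Nets on Unrelated Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
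\maketitle

\begin{abstract}
We study how to decide, without randomness, whether the total variation distance
between two mixtures of Bayes nets on $n$ variables is zero. The number of
components is part of the input, and each component has its own graph.
First, for polynomially many components of bounded treewidth over a fixed
alphabet, we give an algorithm that runs in time $\exp(n^{1-\Omega(1)})$, even
when there are hidden variables. It also yields hitting sets of size
$\exp(n^{1-\Omega(1/\log\log n)})$ for sums of polynomially many
polynomial-size read-once oblivious algebraic branching programs in arbitrary
orders. Second, we give a quasi-polynomial-time algorithm for mixtures of Markov
chains in arbitrary orders. It extends to trees of linear growth and to all Bayes
nets of degree two. Third, we show that at degree three the problem is
$\mathsf{coNP}$-complete, even if all conditional probabilities are close to $1/2$.
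\end{abstract}

\section{Introduction}

For distributions $P$ and $Q$ on $\Sigma^n$, the total variation (TV) distance is
\[
\dtv(P,Q):=\frac12\sum_{x\in\Sigma^n}|P(x)-Q(x)|.
\]
Deciding whether it is zero is called \emph{equivalence checking}. Every
multiplicative approximation algorithm for TV distance solves this problem along
the way. For mixtures it is already difficult, since very different lists of
components can add up to the same distribution.

Much is now known about product distributions and their mixtures. The TV distance
between two product distributions is $\#\mathsf{P}$-hard to compute~\cite{BGM23}
and has an FPRAS~\cite{FGJW23}. Bhattacharyya, Gayen, Meel, Myrisiotis, Pavan, and
Vinodchandran~\cite{BGM24} gave a deterministic polynomial-time equivalence test
for mixtures of products. Like the tests of~\cite{Tze92,RS05}, it maintains a
linear basis while reading the variables in order. Approximation schemes followed,
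for a constant number of components in~\cite{FFYZ26,Fu26} and for any number
in~\cite{BCFM26}. The work~\cite{Fu26} also covers mixtures of Markov chains,
and~\cite{BCFM26} covers structured probabilistic circuits.

In all of these results the components share one order, or one tree
decomposition, of the variables. This paper is about mixtures whose components
share nothing of the kind, such as the mixtures of trees of Meil\u{a} and
Jordan~\cite{MJ00}.

\subsection{Equivalence Checking for Mixtures of Bounded-Treewidth Bayes Nets}

The authors of~\cite{BGM24} ask whether equivalence checking extends to mixtures
of Bayes nets that are trees or have small treewidth. Randomness makes the problem
easy, since one can evaluate the generating polynomial of $P-Q$ at a random
point~\cite{Sch80}. The question is therefore one of derandomization.

Over a fixed alphabet, the generating polynomial of a bounded-treewidth Bayes net
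has a read-once oblivious algebraic branching program (ROABP) of polynomial width,
in an order that depends on the graph. Gurjar, Korwar, Saxena, and
Thierauf~\cite{GKST17} test a sum of $k$ ROABPs in polynomial time for constant
$k$. Their running time is doubly exponential in $k$, so it loses to exhaustive
search once $k$ reaches about $\log n$. For large $k$, subexponential tests are
known for bounded-depth formulas and circuits~\cite{OSV16,LST21}. These do not
cover even Markov chains, whose generating polynomials are iterated matrix
products. The recent tests for general set-multilinear
circuits~\cite{CGGM26,She26} do apply. The bound stated in~\cite{She26} has an
exponent of order $n/\sqrt{\log n}$ over a fixed alphabet. We know of no earlier
algorithm with exponent $n^{1-\Omega(1)}$, even for $n$ Markov chains.

We use the following notion of width, which allows hidden variables. Throughout,
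$\Sigma=\{0,\dots,q-1\}$ and $n,q\ge2$.

\begin{definition}\label{def:width}
A function $T:\Sigma^n\to\C$ has \emph{width at most $r$} if
$T(x)=\sum_y\prod_\nu\varphi_\nu(x,y)$, where $y$ ranges over the assignments to
some finite-valued hidden variables and $\nu$ ranges over the nodes of a tree.
Each $\varphi_\nu$ depends only on a set of variables, called the bag of $\nu$,
that has at most $r$ joint assignments. For each variable, the nodes whose bags
contain it form a nonempty subtree.
\end{definition}

A Bayes net over $\Sigma$ whose moral graph has treewidth $\tau$ has width at most
$q^{\tau+1}$, and so do its marginals. For constant $\tau$ the decomposition can
be found in linear time~\cite{Bod96}. We assume that components are given in this
form, with rational tables and rational mixture weights.

Our first main result is the following.

\begin{theorem}\label{thm:general}
Let $P$ and $Q$ be mixtures over $\Sigma^n$ with $k$ components in total, each of
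width at most $r$ on its own tree. There is a deterministic algorithm that decides
whether $P=Q$ and, if not, finds $x$ with $P(x)\ne Q(x)$. Up to a factor
polynomial in the input length, its running time is
\[
\exp\big(O(n^{1-c}\log^5(nkr))\big),\qquad\text{where }
c=\Omega\big(1/\log\log(2r)\big).
\]
\end{theorem}

The algorithm compares the laws of the linear statistics $Wx$ under $P$ and $Q$,
for a list of integer matrices $W$ that depends only on $n,q,k,r$. It is therefore
a black-box identity test.

\begin{corollary}\label{cor:roabp}
Over $\C$, sums of $k$ ROABPs of width $w$ and individual degree less than $q$, in
arbitrary unknown orders, have an explicit hitting set of size
$\exp(O(n^{1-c}\log^5(nkqw)))$, where $c=\Omega(1/\log\log(2qw))$.
\end{corollary}

The proof shows that $P-Q$ cannot be supported on a large error-correcting code.
Random balanced flattenings of $P-Q$ have deficient rank. We show that this forces
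many parallelograms in the support, and that these force many points of the
support into a ball of smaller radius. Repeating the argument produces two points
that are too close to each other.

Rank deficiency under random partitions goes back to Raz~\cite{Raz09}, and gives
lower bounds for sums of ROABPs in~\cite{RR20,CKSS24}. Bounding rank by matrix
scaling and a trace inequality is the method of Barak, Dvir, Wigderson, and
Yehudayoff~\cite{BDWY11}. Passing to minimum-weight monomials is standard in
identity testing~\cite{AGKS15}, and we recenter balls as in the Johnson bound. The
new step is to turn the rank bound into a geometric statement about the support.
This statement holds no matter how much the components cancel.

\subsection{Equivalence Checking for Mixtures of Markov Chains}

For graphs that resemble paths we obtain a much faster algorithm.

\begin{definition}
A graph is \emph{$\gamma$-thin} if any two vertices are joined by at most $\gamma$
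induced paths, and every ball of radius $\varrho\ge1$ has at most $\gamma\varrho$
vertices.
\end{definition}

A path is $3$-thin. A tree with $j\ge2$ leaves is $(j+1)$-thin, and a caterpillar
of maximum degree $\Delta$ is $O(\Delta)$-thin. The \emph{degree} of a Bayes net
is the largest number of parents plus children of a node. A Bayes net of degree at
most two has a $16$-thin moral graph (Observation~\ref{obs:degree-two}).

\begin{theorem}\label{thm:thin}
Let $P$ and $Q$ be mixtures over $\Sigma^n$ with $k$ components in total. Suppose
that each component is a Bayes net without hidden variables whose moral graph is
$\gamma$-thin. There is a deterministic algorithm that decides whether $P=Q$ and,
if not, finds $x$ with $P(x)\ne Q(x)$. Up to a factor polynomial in the input
length, its running time is
\[
\exp\big(O(\gamma\log^3(nkq\gamma)\,\log^2n\,\log^3q)\big).
\]
\end{theorem}

In particular, mixtures of any number of Markov chains, each visiting the
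variables in its own order, can be compared in quasi-polynomial time. The proof
fixes the variables in rounds, as Ajtai and Wigderson~\cite{AW85} do. Within a
round it hashes the variables so that most factors become univariate, an idea used
by Oliveira, Shpilka, and Volk~\cite{OSV16}. They expand the remaining factors,
which requires polynomially many hash classes. We pay only for the factors that
meet one small shattered set.

\subsection{Hardness of Equivalence Checking at Degree Three}

Equivalence of general Bayes nets is $\mathsf{coNP}$-hard~\cite{BGM23}. For two
Bayes nets with bounded degree and positive tables it is easy: compare the
conditional law of each variable given all the others. We note that mixing makes
it hard again, so that Theorem~\ref{thm:thin} stops at the right degree.

\begin{theorem}\label{thm:hard}
For every rational $\eta\in(0,1/2)$, equivalence checking is
$\mathsf{coNP}$-complete for mixtures of binary Bayes nets of degree at most three
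whose table entries lie in $[1/2-\eta,1/2+\eta]$.
\end{theorem}

The hard components are also bounded-degree Ising models with no external field
and with couplings $O(\eta)$. So, unless $\mathsf{NP}\subseteq\mathsf{RP}$, the TV
distance between mixtures of Ising models has no FPRAS at any fixed temperature.
This contrasts with the algorithms of~\cite{FLY25} for pairs of spin systems.

\subsection{Paper Organization}

Section~\ref{sec:prelim} sets up the tools that the two algorithms share.
Sections~\ref{sec:general}, \ref{sec:thin}, and~\ref{sec:hard} contain the proofs
of Theorems~\ref{thm:general}, \ref{thm:thin}, and~\ref{thm:hard}.
Section~\ref{sec:discussion} says what is left open.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base two. In this section $\K$ is a field, $V\subseteq[n]$, and
$f:\Sigma^V\to\K$ is a function with support $\supp f:=\{x:f(x)\neq0\}$.

\paragraph{Linear Statistics.}
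A \emph{statistic} is a matrix $W$ of nonnegative integers with columns indexed by
$[n]$. When we apply it to $x\in\Sigma^V$ we ignore the columns outside $V$. With
one indeterminate $\xi_j$ for each row, let
\[
f_W(\xi):=\sum_x f(x)\,\xi^{Wx},\qquad
\size(W):=\prod_j\Big(1+(q-1)\sum_v W_{j,v}\Big).
\]
We say that $W$ \emph{detects} $f$ if $f_W\ne0$. Stacking two statistics
multiplies their sizes. A list of statistics has \emph{cost} at most $K$ if it has
at most $2^K$ members and each has size at most $2^K$. Every list below can be
written down in time exponential in the stated bound on its cost.

\begin{observation}\label{obs:compute}
If $T$ is given as in Definition~\ref{def:width}, then $T_W$ can be computed in
time polynomial in $\size(W)$ and the input length.
\end{observation}

\begin{proof}
For each $v$, multiply one factor whose bag contains $x_v$ by
$\prod_j\xi_j^{W_{j,v}x_v}$, and then sum out all variables along the tree. Every
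intermediate polynomial has at most $\size(W)$ monomials, and its coefficients
have polynomial bit length.
\end{proof}

Fix a prime $p$ with $\max(n,q)<p\le2\max(n,q)$. Let $H_d$ be the statistic with
entries $v^j\bmod p$, for $0\le j<d$ and $v\in[n]$. Then
$\log\size(H_d)=O(d\log(nq))$. Any $d$ or fewer columns of $H_d$ are linearly
independent modulo $p$. Hence
\begin{equation}\label{eq:distance}
H_dx=H_dx'\text{ and }x\ne x'\quad\Longrightarrow\quad
x\text{ and }x'\text{ differ in more than $d$ coordinates.}
\end{equation}

For $f\ne0$, the \emph{initial part} $\ini_Wf$ agrees with $f$ on the points of
$\supp f$ at which $Wx$ is lexicographically smallest, and is zero elsewhere.

\paragraph{Flattenings.}
Take indeterminates $z_{v,a}$ for $v\in V$ and $a\in\Sigma$, and write
$z^x:=\prod_vz_{v,x_v}$. A \emph{flattening} is given by disjoint sets
$A,A'\subseteq V$ and a map $\pi_v$ defined on $\Sigma$ for each $v\in A\cup A'$.
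It sends $f$ to the matrix
\[
M_f(\alpha,\beta):=\sum f(x)\,z^x,
\]
where the sum is over all $x$ with $(\pi_v(x_v))_{v\in A}=\alpha$ and
$(\pi_v(x_v))_{v\in A'}=\beta$. Ranks are taken over $\K(z)$. The matrix $M_f$ is
linear in $f$. If $f$ is a product of functions of disjoint sets of variables,
then $M_f$ is the Kronecker product of their matrices.

\begin{observation}\label{obs:initial}
For every flattening, every statistic $W$, and every $f\ne0$, we have
$\rank M_{\ini_Wf}\le\rank M_f$.
\end{observation}

\begin{proof}
Choose an integer vector $\omega$ such that $\supp\ini_Wf$ is the set of
minimizers of $\langle\omega,x\rangle$ on $\supp f$, and let $\omega_0$ be the
minimum. Replace each $z_{v,a}$ in $M_f$ by $\varepsilon^{\omega_va}z_{v,a}$,
divide by $\varepsilon^{\omega_0}$, and set the indeterminate $\varepsilon$ to
zero. The result is $M_{\ini_Wf}$, and a minor that vanishes identically still
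vanishes after each step.
\end{proof}

\paragraph{Shattering.}
Given $B\subseteq V$ and $\sigma\in\Sigma^B$, the \emph{pattern} of $x$ is
$(\mathbf 1[x_v=\sigma_v])_{v\in B}\in\{0,1\}^B$. A set $\Omega\subseteq\Sigma^V$
\emph{shatters} $B$ if, for some $\sigma$, all $2^{|B|}$ patterns occur in
$\Omega$. Let $\vc(\Omega)$ be the largest size of a shattered set. The
Sauer--Shelah lemma~\cite{Sau72} states that a subset of $\{0,1\}^m$ with
$\vc\le m'$ has at most $\sum_{j\le m'}\binom mj$ elements.

Let $\chi(x)\in\{0,1\}^{V\times\Sigma}$ be the exponent vector of $z^x$. A set
shattered by $\chi(\Omega)$ cannot contain two coordinates with the same $v$, as
they are never both $1$. Therefore $|\Omega|\le(nq+1)^{\vc(\Omega)}$.

\begin{observation}\label{obs:finish}
Let $f\ne0$ and $\vc(\supp\ini_Wf)\le m$. Then $W$ detects $f$ after we append to
it at most $m\log(nq+1)$ suitable rows of the identity matrix. Trying all choices
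of these rows adds $O(m\log(nq)\log n+m\log(nq)\log q)$ to the cost of a list.
\end{observation}

\begin{proof}
Start from $\supp\ini_Wf$. While more than one point remains, take a nonconstant
coordinate and keep the points that have its rarest occurring value. Each step at
least halves the set. We end with a single point $x^*$, having used a set $I$ of
at most $m\log(nq+1)$ coordinates. No other $x\in\supp f$ has both $Wx=Wx^*$ and
$x_I=x^*_I$, so the monomial contributed by $x^*$ does not cancel.
\end{proof}

\paragraph{Limited Independence.}
If $2^\kappa\ge n$, then a random polynomial of degree less than $t$ over
$\mathbb F_{2^\kappa}$ gives $n$ uniform $\kappa$-bit strings that are $t$-wise
independent, from a seed of $t\kappa$ bits. Let $t\ge4$ be even, and let $X$ be a
sum of $t$-wise independent variables in $[0,1]$. Bellare and Rompel~\cite{BR94}
show that $\Pr[|X-\mathbb EX|\ge a]\le8((t\,\mathbb EX+t^2)/a^2)^{t/2}$ for all
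$a>0$. In particular,
\begin{equation}\label{eq:tail}
\Pr\big[|X-\mathbb EX|\ge\mu/2\big]\le8\cdot2^{-t}
\qquad\text{whenever }\mu\ge\max(\mathbb EX,32t).
\end{equation}

\section{Equivalence Checking for Mixtures of Bounded-Treewidth Bayes Nets}
\label{sec:general}

Throughout this section, $f:\Sigma^n\to\C$ is a nonzero sum of $k$ functions of
width at most $r$. Note that $r\ge q$. We put
\[
a:=\lceil\log r\rceil,\qquad h:=(128a)^2,\qquad
t_0:=\lceil2\log(12k(n+1))\rceil.
\]

\subsection{Balanced Flattenings of Deficient Rank}

We start with the only step that uses the width. It is an instance of the random
partition method~\cite{Raz09,RR20,CKSS24}.

\begin{proposition}\label{prop:deficient}
Let $B\subseteq[n]$ have size $m=2ht$ for an integer $t\ge t_0$, and let
$\pi_v:\Sigma\to\{0,1\}$ be given for $v\in B$. Then $B$ has a partition into sets
$A,A'$ of equal size such that $\rank M_f\le k\,2^{m/2-t}$.
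\end{proposition}

\begin{proof}
Let $T$ be one of the $k$ summands. By duplicating bags, we may assume that its
tree is rooted and binary, and that each $v\in[n]$ is assigned to its own node,
whose bag contains $x_v$.

Repeat the following $t$ times: take a lowest node whose remaining subtree has at
least $h$ elements of $B$ assigned to it, and cut this subtree off. Each such
piece receives at most $2h-1$ elements of $B$, so all $t$ steps are possible. Let
$V_1,\dots,V_t\subseteq[n]$ be the sets assigned to the pieces, and let $V_0$ be
the set assigned to the rest of the tree.

Every variable that occurs in two of these $t+1$ parts of the tree lies in the top
bag of some piece. Split $T$ according to the values of the variables in the $t$
top bags. This writes $T$ as a sum of at most $r^t\le 2^{at}$ functions of the
form $\prod_{j=0}^tF_j(x_{V_j})$. (If $x_v$ is fixed and $v\in V_j$, then the
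indicator of its value is a factor of $F_j$.) For a partition $(A,A')$ of $B$, put
$\Delta_j:=\big||A\cap V_j|-|A'\cap V_j|\big|$. The shorter side of the matrix of
$F_j$ has length $2^{(|B\cap V_j|-\Delta_j)/2}$. Hence
\begin{equation}\label{eq:imbalance}
\rank M_T\le2^{\,at+m/2-(\Delta_1+\dots+\Delta_t)/2}.
\end{equation}

Now put each element of $B$ into $A$ or $A'$ by an independent fair coin. For
$j\ge1$, the difference $|A\cap V_j|-|A'\cap V_j|$ has a fixed parity and takes
each value with probability at most $1/\sqrt h$. So
$\Pr[\Delta_j<8a]\le8a/\sqrt h=1/16$, and these events are independent. The
probability that at least $t/2$ of them occur is at most $2^t16^{-t/2}=2^{-t}$. If
fewer occur, then \eqref{eq:imbalance} gives
$\rank M_T\le2^{at+m/2-2at}\le2^{m/2-t}$.

Finally, $|A|=|A'|$ has probability at least $1/(m+1)>k2^{-t}$. So some balanced
partition works for all $k$ summands, and rank is subadditive.
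\end{proof}

\subsection{Deficient Rank Forces Parallelograms}

We need two classical facts about $N\times N$ matrices.
\begin{enumerate}
\item (Assignment duality; see~\cite[Chapter 17]{Sch03}.) For a real matrix $\nu$
there are reals $s_\alpha,s'_\beta$ such that
$\nu(\alpha,\beta)\ge s_\alpha+s'_\beta$ everywhere, with equality along some
permutation.
\item (Sinkhorn and Knopp~\cite{SK67}.) If a nonnegative matrix $Y$ is positive
along some permutation, then some sequence of matrices $D_1YD_2$, with $D_1,D_2$
positive diagonal matrices, converges to a doubly stochastic matrix.
\end{enumerate}

Let $M$ be an $N\times N$ matrix whose entries are nonzero polynomials over $\C$.
Give real weights $\omega$ to the indeterminates, and suppose that each entry
$M(\alpha,\beta)$ has a unique monomial of least weight. Denote its exponent
vector by $e(\alpha,\beta)$. For $\alpha\ne\alpha'$ and $\beta\ne\beta'$, the four
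cells in these rows and columns form a \emph{parallelogram} if
\begin{equation}\label{eq:parallelogram}
e(\alpha,\beta)+e(\alpha',\beta')=e(\alpha,\beta')+e(\alpha',\beta).
\end{equation}

\begin{proposition}\label{prop:energy}
Let $\sim$ be a reflexive and symmetric relation on the cells of $M$, under which
each cell is related to at most $\Lambda$ cells. If every parallelogram contains
two distinct related cells, then $\rank M\ge N/(6\Lambda)$.
\end{proposition}

\begin{proof}
Let $R:=\rank M$, and let $z$ be any point whose coordinates have modulus one.
Apply assignment duality to
$\nu(\alpha,\beta):=\langle\omega,e(\alpha,\beta)\rangle$. Evaluate $M$ at the
point $(\varepsilon^{\omega_j}z_j)_j$, divide row $\alpha$ by
$\varepsilon^{s_\alpha}$ and column $\beta$ by $\varepsilon^{s'_\beta}$, and let
$\varepsilon\to0^+$. The limit has rank at most $R$. Its entries are
$y_{\alpha\beta}z^{e(\alpha,\beta)}$, where the numbers $y_{\alpha\beta}$ do not
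depend on $z$ and are nonzero along some permutation.

Apply the Sinkhorn--Knopp theorem to $(|y_{\alpha\beta}|^2)$, scale our matrix by
the square roots of the diagonal matrices, and pass to the limit again. We obtain
matrices $X(z)$ of rank at most $R$ with entries
\[
X(z)_{\alpha\beta}=b_{\alpha\beta}\,\phi_{\alpha\beta}\,z^{e(\alpha,\beta)}.
\]
Here $b_{\alpha\beta}\ge0$ and $|\phi_{\alpha\beta}|=1$, neither depends on $z$,
and $(b_{\alpha\beta}^2)$ is doubly stochastic. Thus $\tr(XX^*)=N$. By the
Cauchy--Schwarz inequality for the nonzero eigenvalues of $XX^*$, we have
$\tr((XX^*)^2)\ge N^2/R$. Averaging over uniformly random $z$ gives
\begin{equation}\label{eq:energy}
\frac{N^2}{R}\le\sum
b_{\alpha\beta}\,b_{\alpha\beta'}\,b_{\alpha'\beta}\,b_{\alpha'\beta'},
\end{equation}
where the sum is over all $(\alpha,\alpha',\beta,\beta')$ that satisfy
\eqref{eq:parallelogram}, including those with $\alpha=\alpha'$ or $\beta=\beta'$.

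In each term of this sum, two of the four positions hold related cells. For
parallelograms this is the hypothesis, and for the other terms it follows from
reflexivity. There are six pairs of positions, so it is enough to show that each
pair accounts for at most $\Lambda N$. Summing over ordered pairs of related cells
$\iota,\iota'$, we have
\[
\sum_{\iota\sim\iota'}b_\iota b_{\iota'}
\le\sum_{\iota\sim\iota'}\frac{b_\iota^2+b_{\iota'}^2}{2}\le\Lambda N.
\]
If the two positions are opposite, their cells determine the term, and the other
two factors are at most $1$. If they share a row, say they hold $(\alpha,\beta)$
and $(\alpha,\beta')$, then the other two factors sum to at most
$\sum_{\alpha'}b_{\alpha'\beta}b_{\alpha'\beta'}\le1$. The case of a shared column
is symmetric. So the right side of \eqref{eq:energy} is at most $6\Lambda N$.
\end{proof}

\subsection{Shrinking a Ball}

Identify $x\in\Sigma^n$ with $\chi(x)\in\R^{nq}$. Every such point has squared
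norm $n$, and squared Euclidean distance is twice Hamming distance. A
\emph{$\rho$-ball} is a closed Euclidean ball of squared radius $\rho$, with any
center in $\R^{nq}$.

\begin{proposition}\label{prop:shrink}
Let $\Omega:=\supp\ini_Wf$ for some statistic $W$. If a $\rho$-ball $\mathcal B$
satisfies $\vc(\Omega\cap\mathcal B)\ge2ht_0$, then some $(8\rho/9)$-ball
$\mathcal B'$ satisfies
\[
\vc(\Omega\cap\mathcal B')\ge\frac{\vc(\Omega\cap\mathcal B)}{16h^2}.
\]
\end{proposition}

\begin{proof}
Let $o$ be the center of $\mathcal B$, and put
$t:=\lfloor\vc(\Omega\cap\mathcal B)/(2h)\rfloor$ and $m:=2ht$. Then $t\ge t_0$
and $t\ge\vc(\Omega\cap\mathcal B)/(4h)$. Take a set $B$ of size $m$ that
$\Omega\cap\mathcal B$ shatters with respect to some $\sigma$, and let
$\pi_v(x_v):=\mathbf 1[x_v=\sigma_v]$. Proposition~\ref{prop:deficient} and
Observation~\ref{obs:initial} give a flattening for which $M:=M_{\ini_Wf}$ is an
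$N\times N$ matrix with
\[
N=2^{m/2},\qquad\rank M\le kN2^{-t}.
\]
The cells of $M$ are the patterns on $B$. The monomials in a cell are the points
of $\Omega$ with that pattern, and at least one of them lies in $\mathcal B$.

Since $\|\chi(x)-o\|^2=n+\|o\|^2-2\langle o,\chi(x)\rangle$, the weights $-2o$
order the points by their distance from $o$. Let $\omega$ be a small perturbation
of $-2o$ that breaks all ties and preserves all strict inequalities. Then
$e(\alpha,\beta)$ is a point of its cell that is nearest to $o$. So the vector
$u(\alpha,\beta):=e(\alpha,\beta)-o$ has squared norm at most $\rho$.

Relate each cell to itself. Relate two distinct cells if their vectors $u,u'$ are
nonzero and
\[
|\langle u,u'\rangle|\ge\|u\|\,\|u'\|/3.
\]
Consider a parallelogram. Its four vectors are distinct, so a longest one $u_1$ is
nonzero. By \eqref{eq:parallelogram}, we can name the others so that
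$u_1=u_2+u_3-u_4$. Taking inner products with $u_1$ shows that
$|\langle u_1,u_j\rangle|\ge\|u_1\|^2/3$ for some $j\in\{2,3,4\}$. These two cells
are related.

By Proposition~\ref{prop:energy}, some cell is related to at least $2^t/(6k)>1$
cells. Its vector $u$ is therefore nonzero. For one of the two unit vectors
$w=\pm u/\|u\|$, at least $2^t/(12k)\ge2^{t/2}$ of these cells have a vector $u'$
with $\langle u',w\rangle\ge\|u'\|/3$. For each of them,
\[
\Big\|u'-\frac{\sqrt\rho}{3}w\Big\|^2
\le\|u'\|^2-\frac{2\sqrt\rho}{9}\|u'\|+\frac\rho9\le\frac{8\rho}{9}.
\]
The last step holds because the middle expression is convex in
$\|u'\|\in[0,\sqrt\rho]$ and equals $\rho/9$ and $8\rho/9$ at the endpoints.

Let $\mathcal B'$ be the $(8\rho/9)$-ball centered at $o+(\sqrt\rho/3)w$. We have
shown that $\Omega\cap\mathcal B'$ has at least $2^{t/2}$ patterns on $B$. With
$m':=\vc(\Omega\cap\mathcal B')$, the Sauer--Shelah lemma gives
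\[
2^{t/2}\le\sum_{j\le m'}\binom mj
\le(16h)^{m'}\Big(1+\frac1{16h}\Big)^m
\le(16h)^{m'}\exp(t/8)\le2^{hm'+t/4}.
\]
Hence $m'\ge t/(4h)\ge\vc(\Omega\cap\mathcal B)/(16h^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put
\[
c:=\frac{\log(9/8)}{\log(18h^2)},\qquad
J:=\Big\lfloor\frac{\log n}{\log(18h^2)}\Big\rfloor,\qquad
\rho:=(8/9)^Jn,\qquad d:=\lceil2\rho\rceil.
\]
Then $c=\Omega(1/\log\log(2r))$ and $(16h^2)^J\le\rho\le\frac98n^{1-c}$. Let
$\Omega:=\supp\ini_{H_d}f$. We claim that
\begin{equation}\label{eq:vc}
\vc(\Omega)<2ht_0(16h^2)^J.
\end{equation}
Suppose not. All of $\Omega$ lies in the $n$-ball around the origin. After $J$
applications of Proposition~\ref{prop:shrink}, we reach a $\rho$-ball $\mathcal B$
with $\vc(\Omega\cap\mathcal B)\ge2ht_0\ge1$. This ball contains two points of
$\Omega$. Their squared distance is at most $4\rho$, so they differ in at most
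$2\rho\le d$ coordinates. But $H_d$ is constant on $\Omega$, which contradicts
\eqref{eq:distance}.

The bound in \eqref{eq:vc} is $O(n^{1-c}\log^2r\log(kn))$. Consider the list of
all ways to extend $H_d$ as in Observation~\ref{obs:finish}. It depends only on
$n,q,k,r$, and its cost is $O(n^{1-c}\log^5(nkr))$. Every nonzero sum of $k$
functions of width at most $r$ is detected by one of its members.

The difference $P-Q$ is a sum of $k$ such functions. The algorithm computes
$(P-Q)_W$ for every $W$ in the list, using Observation~\ref{obs:compute}. It
reports $P=Q$ if and only if all of these polynomials are zero.

To find a witness, note that multiplying by $\mathbf 1[x_v=\sigma_v]$ does not
increase the width. So we can fix the variables one at a time, each time choosing a
value that keeps the difference nonzero. This takes at most $nq$ further tests.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:roabp}]
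Write the polynomial as $F(X)=\sum_xf(x)\prod_vX_v^{x_v}$. The coefficient
function of an ROABP has width at most $qw^2$, with the states of the program as
hidden variables. So if $F\ne0$, then $f_W\ne0$ for some $W$ in the list above.
The polynomial $f_W$ is obtained from $F$ by substituting
$X_v=\prod_j\xi_j^{W_{j,v}}$. Its degree in $\xi_j$ is less than the $j$-th factor
of $\size(W)$, so it is nonzero somewhere on a fixed grid of $\size(W)$ points.
\end{proof}

\section{Equivalence Checking for Mixtures of Markov Chains}\label{sec:thin}

We turn to Theorem~\ref{thm:thin}. In this section
$L:=\lceil\log(nkq\gamma)\rceil$ and $\ell:=\lceil\log q\rceil$. We first treat
components that split into small independent blocks, and then reduce thin graphs
to that case.

\subsection{Components with Small Blocks}

A function on $\Sigma^V$ is an \emph{$s$-product} if it is a product of functions
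of disjoint blocks of variables, each block having size at most $s$.

\begin{proposition}\label{prop:blocks}
There is a list of statistics of cost $O(s\ell^3L^2\log n)$, depending only on
$n,q,k,s$, with the following property. For every field $\K$ and every
$V\subseteq[n]$, each nonzero sum $f:\Sigma^V\to\K$ of $k$ $s$-products is
detected by some member of the list. The summands may have different blocks.
\end{proposition}

\begin{proof}
We may assume $s\le n$. Put $u:=\lceil\log k\rceil+4$ and $b:=4u\ell$. Let $R$ be
the least power of two that is at least $768\ell s$, and let $m:=16bR$. For
$S\subseteq V$ of size $m$, call a set $C\subseteq[n]$ \emph{good for $S$} if
\begin{enumerate}
\item[(a)] $|S\cap C|\ge b$, and
\item[(b)] there is no summand for which $C$ contains $u$ disjoint pairs, each of
which meets $S$ and lies inside one block of that summand.
\end{enumerate}

Choose $C$ by including each element with probability $1/R$, $2u$-wise
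independently. The mean of $|S\cap C|$ is $16b\ge64u$. So by \eqref{eq:tail},
condition (a) fails with probability at most $8\cdot4^{-u}$. A given summand has
at most $ms$ relevant pairs, so it violates (b) with probability at most
\[
\binom{ms}{u}R^{-2u}\le\Big(\frac{3ms}{uR^2}\Big)^u
=\Big(\frac{192\ell s}{R}\Big)^u\le4^{-u}.
\]
Thus $C$ fails to be good with probability at most $(k+8)4^{-u}\le2^{-u}$.

Take $J:=\lfloor m\log n/u\rfloor+1=O(s\ell^2\log n)$ independent such sets
$C_1,\dots,C_J$. Since $n^m2^{-uJ}<1$, there is a choice of seeds for which every
$S$ of size $m$ has a good $C_j$. Fix this choice. Let $H_b^C$ denote $H_b$ with
the columns outside $C$ set to zero. Let $W$ be the stack of
$H_b^{C_1},\dots,H_b^{C_J}$, and put $g:=\ini_Wf$.

We claim that $\vc(\supp g)<m$. Suppose that $\supp g$ shatters a set $S$ of size
$m$, and let $C=C_j$ be good for $S$. Choose $A\subseteq S\cap C$ of size $b$, put
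$A':=(C\cap V)\setminus A$, and take the flattening in which each $\pi_v$ is the
identity.

Since $A$ is shattered, $M_g$ has at least $2^b$ nonzero rows. If two points of
$\supp g$ agree on $A'$, then they differ in at most $b$ coordinates of $C$. As
$H_b^C$ is constant on $\supp g$, \eqref{eq:distance} shows that they also agree
on $A$. Distinct rows of $M_g$ therefore have disjoint supports, and
$\rank M_g\ge2^b$.

Next, fix a summand, and let $E$ be the set of $v\in A$ whose block meets $A'$. A
block with $i\ge1$ elements of $E$ also has an element of $A'$, so it contains at
least $i/2$ disjoint pairs as in (b). Hence $|E|<2u$. Split the summand into
$q^{|E|}$ functions according to the value of $x_E$. Let $U$ be the union of $E$
and the blocks that miss $A'$. Each of these functions is a function of $x_U$
times a function of $x_{V\setminus U}$. Since $A\subseteq U$ and
$A'\cap U=\emptyset$, its matrix has rank at most one. It follows that
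\[
\rank M_f\le kq^{2u}<2^{u+2u\ell}<2^b.
\]
This contradicts Observation~\ref{obs:initial}, and the claim follows.

The list consists of the statistics $W$ for all seeds, extended in all ways as in
Observation~\ref{obs:finish}. The seeds have $O(JuL)$ bits in total, and
$\log\size(W)=O(JbL)$. The extension adds $O(mL(\log n+\ell))$ to the cost. Each
of these is $O(s\ell^3L^2\log n)$.
\end{proof}

\subsection{A Common Ranking of Thin Graphs}

A map $\lambda:[n]\to[D]$ is an \emph{$s$-ranking} of a graph $G$ if, for every
$j$, each connected component of the subgraph induced by $\{v:\lambda(v)\le j\}$
has at most $s$ vertices with $\lambda(v)=j$. For $s=1$ this is the usual notion
of vertex ranking. We call $\lambda(v)$ the level of $v$.

\begin{proposition}\label{prop:ranking}
Let $D:=\lceil\log n\rceil+1$. There are $s=O(\gamma L)$ and an explicit list of
$2^{O(L\log n)}$ maps $[n]\to[D]$ such that any $k$ $\gamma$-thin graphs on $[n]$
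have a common $s$-ranking in the list.
\end{proposition}

\begin{proof}
Let $t=O(L)$ be an even integer with $2^t>16kD\gamma n^2$. Put $\mu:=32t$ and
$s:=\lceil3\gamma\mu\rceil$. Give the vertices $t$-wise independent strings of
$D-1$ bits, and let $\lambda(v)$ be one more than the number of leading zeros in
the string of $v$. Then $\Pr[\lambda(v)>j]=2^{-j}$ for $0\le j<D$. For each graph
and each $j\in[D]$ we ask that
\begin{enumerate}
\item[(a)] every induced path on $\mu2^j$ vertices has a vertex of level greater
than $j$, and
\item[(b)] every ball of radius $\mu2^j$ has at most $s$ vertices of level at
least $j$.
\end{enumerate}
Condition (a) is vacuous for $j=D$. Otherwise the expected number of such vertices
on the path is $\mu$. In (b) the expected number is at most $2\gamma\mu$. By
\eqref{eq:tail}, each path or ball fails with probability at most $8\cdot2^{-t}$.
There are at most $2kD\gamma n^2$ of them in all, so some seed satisfies every
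condition.

For this seed, take a connected component of the vertices of level at most $j$. A
shortest path inside it is an induced path of the whole graph, and so by (a) it
has fewer than $\mu2^j$ vertices. The component thus lies in a ball of radius
$\mu2^j$, and (b) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:thin}}

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
Let $f=T_1+\dots+T_k$ be nonzero, where $T_i$ is a product of functions of cliques
of a $\gamma$-thin graph $G_i$. The difference $P-Q$ has this form if it is
nonzero. Let $\lambda$ be a common $s$-ranking from
Proposition~\ref{prop:ranking}. Write $x_{(j)}$ for the variables of level $j$,
and $x_{(\le j)}$ and $x_{(>j)}$ similarly.

We choose $W_1,\dots,W_D$ from the list of Proposition~\ref{prop:blocks}, one at a
time, so that each function
\[
f_j(x_{(>j)}):=\sum_{x_{(\le j)}}f(x)\,
\xi_1^{W_1x_{(1)}}\cdots\xi_j^{W_jx_{(j)}}
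\]
is nonzero. Here $\xi_1,\dots,\xi_D$ are disjoint tuples of indeterminates.

The base case is $f_0=f$. Assume that $f_{j-1}\ne0$, and fix values of $x_{(>j)}$
that leave it nonzero as a function of $x_{(j)}$. With these values fixed, $T_i$
is a product over the connected components of the subgraph of $G_i$ on levels at
most $j$. Multiplying by the monomials in $\xi_1,\dots,\xi_{j-1}$ keeps this form,
and so does summing out the variables of level less than $j$. Each component has
at most $s$ variables of level $j$. So the restriction of $f_{j-1}$ is a nonzero
sum of $k$ $s$-products over the field $\C(\xi_1,\dots,\xi_{j-1})$. By
Proposition~\ref{prop:blocks}, some $W_j$ detects it, and then $f_j\ne0$.

Set to zero the columns of each $W_j$ outside level $j$, and let $W$ be the stack
of the resulting matrices. Then $f_W=f_D\ne0$. The list of these $W$, over all
choices of $\lambda,W_1,\dots,W_D$, has cost
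\[
O(L\log n)+D\cdot O(s\ell^3L^2\log n)=O(\gamma\ell^3L^3\log^2n).
\]

It remains to compute $(T_i)_W$. We find a common $s$-ranking by search and sum
out the variables in increasing order of level. A connected set of vertices of
level at most $j$ has at most $s$ neighbors at each level $j'\ge j$. Each
intermediate table therefore has at most $q^{sD+1}$ entries, which is within the
time bound. A witness is found as in Theorem~\ref{thm:general}, since fixing a
variable does not change the graphs.
\end{proof}

\begin{observation}\label{obs:degree-two}
The moral graph of a Bayes net of degree at most two is $16$-thin.
\end{observation}

\begin{proof}
A moral edge spans at most two edges of the net. So the moral graph has degree at
most four, and its balls of radius $\varrho$ have at most $4\varrho+1$ vertices.
Call a node with two parents a collider. Its only neighbors are its parents, and
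they are adjacent, so it is not an inner vertex of any induced path. The other
nodes induce a graph of degree at most two. Hence an induced path with given
endpoints is determined by its second and third vertices.
\end{proof}

\section{Hardness of Equivalence Checking at Degree Three}\label{sec:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
A point where the mixtures differ certifies inequivalence, so the problem is in
$\mathsf{coNP}$. It is $\mathsf{NP}$-complete to decide whether a graph $G$ of
maximum degree three has a cut with at least $m\ge1$ edges~\cite{Yan78}. We reduce
from this problem.

For $\theta\in[0,\eta]$, define a Bayes net $P_\theta$ on $\pm1$ variables. It has
an independent uniform variable $x_v$ for each vertex, and a variable $y_{uv}$ for
each edge, with
\[
P_\theta(y_{uv}\mid x_u,x_v)
:=\frac12\Big(1+\theta\,y_{uv}\,\frac{x_u-x_v}{2}\Big).
\]
This net has degree at most three, and its table entries are within $\eta$ of
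$1/2$. Let
\[
P:=2^{1-m}\sum_{j\text{ even}}\binom mjP_{j\eta/m},\qquad
Q:=2^{1-m}\sum_{j\text{ odd}}\binom mjP_{j\eta/m}.
\]
Up to a nonzero constant, $P(x,y)-Q(x,y)$ is an $m$-th finite difference of the
polynomial $\theta\mapsto P_\theta(x,y)$. The degree of this polynomial is the
number of edges cut by $x$. So if every cut has fewer than $m$ edges, then $P=Q$.

Conversely, suppose that $x$ cuts $m'\ge m$ edges. Choose $y$ with
$y_{uv}(x_u-x_v)\ge0$ on every edge. Then $P_\theta(x,y)$ is a positive multiple
of $(1+\theta)^{m'}$. Its $m$-th derivative is positive on $[0,\eta]$, so the
finite difference is nonzero and $P\ne Q$.
\end{proof}

The logarithm of $P_\theta(y_{uv}\mid x_u,x_v)$ is an even function of three
spins. It is therefore a constant plus pairwise terms, and these have coefficients
$O(\eta)$. This is the description of the components as Ising models that we gave
in the introduction.

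\section{Discussion}\label{sec:discussion}

We gave deterministic equivalence tests for mixtures with many components on
unrelated graphs. They run in subexponential time for bounded treewidth and in
quasi-polynomial time for thin graphs. Neither runs in polynomial time, so the
strongest form of the question in~\cite{BGM24} remains open.

Is there a quasi-polynomial-time test for all trees? We did not optimize the
constant $c$, but the scheme of Section~\ref{sec:general} cannot bring the
exponent below order $\sqrt n$. To see this, fix a statistic of size $2^d$. On
each group of $d+1$ coordinates, two binary strings have the same image. Choosing
one of the two independently in each group gives a forest model on whose support
the statistic is constant, and this support has $\vc\ge\lfloor n/(d+1)\rfloor$.

One may also ask for the value of the TV distance. Theorem~\ref{thm:hard} rules out
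an FPRAS for mixtures of weakly coupled Ising models unless
$\mathsf{NP}\subseteq\mathsf{RP}$, while \cite{BCFM26} gives one when the
components share a decomposition. Is there an FPRAS for mixtures of polynomially
many trees on unrelated graphs?

\end{document}
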